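# Learning Read-Once Branching Programs without Knowing the Variable Order

Claude

*Autonomous unpublished manuscript*

## Abstract

An ordered read-once branching program (OBDD) can be learned in polynomial time from membership and equivalence queries when its variable order is given. We study the case where the order is unknown and the learner may output any efficiently evaluable hypothesis. We first prove that this problem is intractable. If there are pseudorandom functions in $\mathsf{NC}^1$, programs of width 11 cannot even be weakly predicted in polynomial time. Width 4 is already as hard as learning DNF. We then give an algorithm, Local Derivative Elimination (LDE), that exactly learns every width-$w$ program in time $n^{O(\log w)}$ from exact values of its multilinear extension. LDE makes no genericity assumption and never finds the order. It also learns sums of tree tensor networks with different unknown trees in quasi-polynomial time, and polynomial-size multilinear formulas in time $2^{n^{o(1)}}$. Finally, membership queries alone suffice for permutation programs of constant width.

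## 1 Introduction

Many models scan their input one coordinate at a time while keeping a small memory. Decision diagrams, weighted automata and tensor trains all have this form. Such models are learnable in polynomial time with queries [Angluin, 1987; Gavaldà and Guijarro, 1995; Beimel et al., 2000], provided that the learner knows the order of the scan. Text comes with such an order, but the attributes in a table or the inputs of a circuit do not.

As an example, suppose that $n$ sensors form unknown pairs, and the target tests whether every pair agrees. A program that reads the pairs consecutively has width 3. A program that first reads one sensor from every pair needs width $2^{n/2}$. Gavaldà and Guijarro [1995] considered learning with respect to the best order and related it to NP-hard ordering problems. Results of that kind constrain only learners that must output a small ordered program. To our knowledge, the basic question has remained open:

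*Can we efficiently learn a function that has a narrow read-once program in some unknown order?*

For membership queries we show that the answer is no, under a standard cryptographic assumption (Section 3). This holds at constant width and for any form of hypothesis. It therefore also rules out polynomial-time query learning of general, non-oblivious read-once branching programs.

The answer changes if the learner can ask for the exact acceptance probability under a product distribution. In Sections 4 and 5 we present LDE, which learns every width-$w$ program from such queries in time $n^{O(\log w)}$. This running time was known for generic weighted programs [Bhargava et al., 2024], and LDE attains it in the worst case. More generally, LDE turns lower bounds proved by Raz's full-rank method into worst-case learning algorithms.

We also identify a class for which membership queries do suffice. Permutation programs of width $w$ are exactly learnable in time $n^{O(w)}$. Under a subexponential form of our assumption, the exponent cannot be reduced to $w^{o(1)}$.

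## 2 Unknown-Order Branching Program Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, take $n\ge2$, and use base-two logarithms. A Boolean input is identified with its set of ones. For a multilinear polynomial $f$ over a field $\mathbb F$, $\partial_Sf$ is its derivative in each variable of $S$. A *halving* of a set $T$ of size $2k$ is a partition $(L,R)$ with $|L|=|R|=k$.

**Definition 1 (Ordered program).** An ordered program of width $w$ has $n+1$ layers of at most $w$ states, a start state, and a set of accepting final states. Step $j$ reads $x_{\sigma(j)}$ and applies one of two transition maps, where $\sigma$ is a permutation of $[n]$. It is a *permutation program* if every transition map is a bijection of $[w]$.

The learner knows $n$ and $w$, but not $\sigma$. Writing the transitions as matrices, the multilinear extension of the program is

$$f(x)=\beta^\top M_n(x_{\sigma(n)})\cdots M_1(x_{\sigma(1)})\,\alpha,\qquad M_j(z)=(1-z)M_{j,0}+zM_{j,1}.$$

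Allowing arbitrary entries from $\mathbb F$ gives a *weighted* program, also called a tensor train or a read-once oblivious algebraic branching program.

We also consider two broader models.

- A *tree network* of bond dimension $w$ is a tree of maximum degree three with one leaf per variable. Each edge carries an index in $[w]$. A leaf holds $w$ affine functions of its variable, and an internal node holds a constant tensor. The network computes the product of the selected entries, summed over all indices.
- A *multilinear formula* is an arithmetic formula in which every gate computes a multilinear polynomial.

**Definition 2 (Queries).** A *membership query* returns $f(x)$ for $x\in\{0,1\}^n$. A *value query* returns $f(x)$ for $x\in\mathbb F^n$. For a Boolean program, value queries are rational points of $[0,1]^n$.

**Justification of value queries.** For a Boolean program, a value query is a weighted model count. For a tensor it is a rank-one measurement, and for a probabilistic model it is the likelihood of soft evidence. It is the usual oracle in arithmetic circuit reconstruction. We require exact answers, and Theorem 1 shows that very high precision is necessary.

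**Goal.** An *exact* learner outputs a circuit equal to the target. A *PAC* learner also receives random labeled examples and must reach error $\varepsilon$ with probability $1-\delta$, under every distribution. A *weak predictor* only has to label a fresh example correctly with probability $1/2+1/\mathrm{poly}(n)$, after making its queries. Exact learning with membership and equivalence queries implies PAC learning with membership queries [Angluin, 1988], which implies weak prediction.

## 3 Failures of Prior Approaches and of Membership Queries

We first explain why existing techniques leave the question open, and then state our lower bound. Its proof is in Appendix A.

**Limitation of order finding.** Optimizing the order of an OBDD is NP-hard, even within a constant factor [Bollig and Wegener, 1996; Sieling, 2002]. Bhargava et al. [2024] prove NP-hardness for weighted programs, and find the order in time $n^{O(\log w)}$ when the weights are generic. Boolean transition matrices need not be generic. Raghavan and Wilkins [1993] learn without an order, but require each variable to label only one node of the entire program.

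**Limitation of algebraic techniques.** Unknown-order programs have quasi-polynomial hitting sets [Agrawal et al., 2015], but a hitting set does not tell us how to evaluate the target at a new point. For multilinear formulas, the reconstruction algorithms we know of assume a random target [Gupta et al., 2011] or restrictions such as depth three and constant top fan-in [Bhargava et al., 2021]. The approach of Kayal and Saha [2019] derives learners from lower bounds, but requires non-degeneracy.

**Limitation of known reductions.** Repeating the input lets a read-once device simulate one that reads many times [Pitt and Warmuth, 1990]. Membership queries defeat this reduction, because they can make the copies disagree. Read-thrice formulas can check all copies against each other, and are hard to learn with queries [Angluin and Kharitonov, 1995]. A narrow read-once program cannot perform this check while carrying out the simulation.

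Our observation is that a much weaker check suffices when the order is secret. We split the copies of each variable into random hidden blocks, and test consistency only within each block. To obtain a new answer, the learner must guess an exact union of blocks.

**Assumption 1 (Pseudorandom functions in $\mathsf{NC}^1$).** There is a distribution over functions $g:\{0,1\}^\lambda\to\{0,1\}$, each with a fan-in-two circuit of depth $O(\log\lambda)$, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage.

This follows from the decisional Diffie–Hellman assumption or the hardness of factoring Blum integers [Naor and Reingold, 2004]. The *subexponential* form rules out time $2^{\lambda^c}$ and advantage $2^{-\lambda^c}$, for some $c>0$.

**Theorem 1 (Hardness with membership queries).**

1. Under Assumption 1, ordered programs of width 11 have no polynomial-time weak predictor with membership queries. The same holds for permutation programs of width $10(n+1)$. Both statements hold for a fixed, known family of example distributions. They remain true if value queries are available with additive error $2^{-n^{c'}}$, for some constant $c'>0$.
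2. Under the subexponential form of Assumption 1, both tasks require time $2^{n^{\Omega(1)}}$.
3. If ordered programs of width 4 are PAC learnable with membership queries in polynomial time, then so are CNF and DNF formulas.

Some assumption is needed in the first two parts, since these classes are PAC learnable if $\mathsf P=\mathsf{NP}$.

## 4 Learning with an Unknown Order

For a halving $(L,R)$ of a set $T$ of $2k$ variables, define the $2^k\times2^k$ matrix of polynomials

$$M_{L,R}[U,V]=\partial_{U\cup V}f,\qquad U\subseteq L,\ V\subseteq R.$$

Its *corner* is the entry $M_{L,R}[L,R]=\partial_Tf$. Every other entry is a derivative of order less than $2k$. LDE finds a rule that expresses each corner through other entries. It then uses these rules to carry a table of derivatives from one random point to any requested input.

---

**Algorithm 1** LDE$(k,\delta)$: Local Derivative Elimination

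*Learning.*

1. Fix $\Gamma\subseteq\mathbb F$ of size $\lceil n^{2k+1}2^k/\delta\rceil$. Draw $a$ uniformly from $\Gamma^n$.
2. Obtain $\partial_Sf(a)$ for all $|S|\le2k$ by value queries.
3. For each $T$ of size $2k$, find a halving $(L,R)$ with $M_{L,R}(a)$ singular. Record a largest nonsingular submatrix $M_{L,R}(a)[I,J]$ that avoids row $L$ and column $R$.

*Hypothesis on input $x$.* Work in the ring $\mathbb F[t]/(t^{n+1})$.

4. Set $Y_S=\partial_Sf(a)$ for all $|S|\le2k$.
5. For $j=1,\dots,n$:
   - (a) For all $|S|<2k$ with $j\notin S$, set $Y_S\leftarrow Y_S+t(x_j-a_j)Y_{S\cup\{j\}}$.
   - (b) For each $T$ of size $2k$, use its recorded $L,R,I,J$ to form $N[U,V]=Y_{U\cup V}$. Set $Y_T\leftarrow N[L,J]\,N[I,J]^{-1}N[I,R]$, or $Y_T\leftarrow0$ if $I$ is empty.
6. Output the sum of the coefficients of $Y_\emptyset$.

---

Line 2 uses the identity

$$\partial_Sf(a)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}f\big(a\text{ with }U\text{ set to }1\text{ and }S\setminus U\text{ set to }0\big).$$

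There are thus at most $(2n+1)^{2k}$ queries, and they are non-adaptive. For Boolean programs we take $\Gamma$ to be an evenly spaced grid in $[0,1]$. Over a small finite field we allow queries in an extension field, as is customary.

**Learning permutation programs from membership queries.** Here we query $f$ on all sets of size at most $3w-1$. To evaluate an input $X$, we repeat the following step while $|X|\ge w$. Find $U'\subsetneq U\subseteq X$ with $|U|=w$ such that

$$f(U\cup Z)=f(U'\cup Z)\quad\text{for all }Z\subseteq X\setminus U\text{ with }|Z|\le2w-1,\tag{1}$$

and replace $X$ by $(X\setminus U)\cup U'$. Once $|X|<w$, we look up the answer. Test (1) uses only stored values.

## 5 Theoretical Analysis and Discussion

LDE needs one property of the target, and this property does not mention an order.

**Definition 3 (Local rank deficiency).** A multilinear polynomial $f$ is *$k$-deficient* if every set of $2k$ variables has a halving $(L,R)$ for which $\det M_{L,R}$ is the zero polynomial.

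**Theorem 2 (Exact learning from value queries).** Let $f$ be $k$-deficient. With probability at least $1-\delta$, LDE outputs a division-free arithmetic circuit that computes $f$ exactly. The number of queries, the number of field operations and the circuit size are $n^{O(k)}$. For a Boolean target, learning and evaluation on Boolean inputs take $n^{O(k)}\mathrm{polylog}(1/\delta)$ bit operations.

**Corollary 3.** The following classes are exactly learnable from value queries with $n^{O(k)}$ field operations.

| Class | $k$ |
|---|---|
| Boolean or weighted programs of width $w$, unknown order | $\lfloor\log w\rfloor+1$ |
| Tree networks of bond dimension $w$, unknown tree | $O(\log 2w)$ |
| Sums of $m$ such networks, each on its own unknown tree | $O(\log^2(2w)\log(2mw))$ |
| Multilinear formulas of size $s$ and constant product-depth | $(\log s)^{O(1)}$ |
| Multilinear formulas of size $s$ | $2^{O(\sqrt{\log s})}$ |

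**Theorem 4 (Permutation programs).** Permutation programs of width $w$ in an unknown order are exactly learnable in deterministic time $n^{O(w)}$ from non-adaptive membership queries.

The proofs are in Appendices B, C and D, respectively.

**Why does LDE work?** Consider $k=1$ and a nonzero target. Deficiency says that $f\cdot\partial_{\{i,j\}}f=\partial_if\cdot\partial_jf$. If we know $f$ and its gradient at a point where $f\ne0$, this identity gives all second derivatives there. By multilinearity, these give $f$ and its gradient after any one coordinate is changed. We can then repeat.

For larger $k$, a Schur complement replaces this identity. Two issues arise. First, a singular matrix need not determine its corner. It does here, because a dependence between rows can be differentiated. Second, the required submatrix may become singular on the way from $a$ to $x$. Moving by a formal amount $t$ prevents this, since the constant term of the submatrix stays fixed.

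Each rule is an identity satisfied by $f$ itself. The rules for different sets therefore need not come from a common order, which is why the hardness of order finding does not affect LDE.

**Related techniques.** Recovering a polynomial from a differential equation is central to the hardness-to-randomness result of Guo et al. [2019]. Lemma 3 below is related to rank concentration and cone-closed bases [Agrawal et al., 2013; Forbes et al., 2018]. Our use of power series follows the elimination of divisions by Strassen [1973].

## 6 Conclusion

An unknown variable order makes read-once branching programs cryptographically hard to learn with membership queries, even at constant width. Exact value queries make them learnable in time $n^{O(\log w)}$ without recovering the order. Several questions remain. Our hard distributions are supported on a repetition code, so Theorem 1 does not address the uniform distribution. It also leaves width 3 open. Finally, LDE outputs a general circuit, and we do not know whether its running time can be made polynomial in both $n$ and $w$.

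# Appendix

Appendix A proves the lower bound. Appendix B analyzes LDE, and Appendix C verifies its hypothesis for each class in Corollary 3. Appendix D treats permutation programs. Appendix E states the published results that we use.

## A Hardness with Membership Queries

### A.1 Hidden Blocks

Fix $g:\{0,1\}^\lambda\to\{0,1\}$ and integers $\ell,b\ge2$. Let $G$ be a Boolean function of $\ell$ strings of length $\lambda$ such that $G(y,\dots,y)=g(y)$.

Arrange $n=\lambda\ell b$ variables in $\lambda$ rows of length $\ell b$. The *codeword* $E(y)$ fills row $i$ with $y_i$. Independently for each row $i$, draw a uniformly random partition into labeled blocks $B_{i,1},\dots,B_{i,\ell}$ of size $b$. Define

$$f_B(x)=\begin{cases}G(y^1,\dots,y^\ell)&\text{if every block }B_{i,r}\text{ is constant, with value }y^r_i,\\0&\text{otherwise.}\end{cases}$$

For every $B$ we have $f_B(E(y))=g(y)$.

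**Lemma 1.** If $x$ is not a codeword, then $\Pr_B[f_B(x)\ne0]\le2^{1-b}$.

*Proof.* Some row of $x$ is not constant. Let $O$ be its set of ones. For $f_B(x)\ne0$, the set $O$ must be a union of blocks. This requires $|O|=jb$ with $1\le j\le\ell-1$. By symmetry, it then has probability

$$\binom\ell j\Big/\binom{\ell b}{jb}\le\binom\ell j^{1-b}\le2^{1-b}.$$

The first inequality uses $\binom{\ell b}{jb}\ge\binom\ell j^b$, obtained by choosing $j$ elements from each of $b$ groups of size $\ell$. ∎

We simulate the oracles for $f_B$ using only oracles for $g$:

- An example $(y,g(y))$ becomes $(E(y),g(y))$.
- A membership query at $E(y)$ receives $g(y)$. Every other membership query receives $0$.
- For a value query $p$, let $\mu_p$ be the product distribution with means $p$. Choose $y_i$ to maximize the probability that row $i$ is constantly $y_i$. Answer $\mu_p(E(y))\,g(y)$.

**Lemma 2 (Simulation).** Suppose that a learner makes at most $Q$ queries to the simulator. With probability at least $1-Q2^{1-b}$, all membership answers are correct for $f_B$. If $2\lambda2^{-\ell b}\le\tau\le1$, then with probability at least $1-Q2^{2-b}/\tau$, all membership answers are correct and all value answers have error at most $\tau$.

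*Proof.* The simulated run is independent of $B$, so we may condition on its queries. The first claim is Lemma 1 with a union bound.

Consider a value query $p$. In each row, the probabilities of all zeros and of all ones have product at most $4^{-\ell b}$, so the smaller one is at most $2^{-\ell b}$. Codewords other than $E(y)$ therefore have total mass at most $\lambda2^{-\ell b}\le\tau/2$. By Lemma 1, the contribution of non-codewords to $\mathbb E_{\mu_p}f_B$ has expectation at most $2^{1-b}$ over $B$. By Markov's inequality, it exceeds $\tau/2$ with probability at most $2^{2-b}/\tau$. A union bound finishes the proof. ∎

Consider the legal oracle for $f_B$ that gives the simulated answer when it is valid and the exact answer otherwise. A run against this oracle coincides with the simulated run, except with the probability bounded in Lemma 2. Hence a learner that succeeds for every $f_B$ loses at most that much success probability under simulation.

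### A.2 Proof of Theorem 1

**First and second statements.** Let $g$ be drawn as in Assumption 1. By Fact 1, it has a width-5 permutation program with $\ell=\mathrm{poly}(\lambda)$ instructions, where we pad to a fixed length. Let $G$ run this program, with instruction $r$ reading its variable from $y^r$. Each block $B_{i,r}$ then has a pair of permutations $\pi_0,\pi_1$ of $[5]$. Both are the identity unless instruction $r$ reads variable $i$.

To compute $f_B$, read the blocks one at a time in increasing order of $r$. At the first bit $v$ of a block, apply $\pi_v$ and remember $v$. Compare the remaining bits of the block with $v$, and move to a rejecting sink on any mismatch. This uses $5\cdot2+1=11$ states.

For a permutation program, use states $(q,v,c)\in[5]\times\{0,1\}\times\mathbb Z_{n+1}$, starting with $v=c=0$. On reading a bit $z$, move to

$$\begin{cases}(\pi_z(q),\ v\oplus z,\ c)&\text{at the first position of a block,}\\(q,\ v,\ c+(v\oplus z))&\text{at an interior position,}\\(q,\ v\oplus z,\ c+(v\oplus z))&\text{at the last position.}\end{cases}$$

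For fixed $z$, each map is a bijection. While all blocks read so far are constant, $v=c=0$ between blocks. The first nonconstant block increments $c$. There are at most $n$ increments, so $c$ never returns to zero. Accepting when $c=0$ and $q$ is accepting therefore computes $f_B$ in width $10(n+1)$.

Set $b=3\lambda$ and $\tau=2^{-\lambda}$. Let the example distribution be $E(y)$ for uniform $y$. Suppose that a predictor has advantage $\gamma$ and total running time $Q$, including evaluation of its hypothesis. Given an unknown oracle on $\{0,1\}^\lambda$, run the predictor through the simulator for at most $Q$ steps, with test point $E(y)$ for a fresh uniform $y$. Accept if its prediction equals the oracle's value at $y$.

For the pseudorandom function, Lemma 2 gives acceptance probability at least $1/2+\gamma-Q2^{2-2\lambda}$. For a random function, the probability is at most $1/2+Q2^{-\lambda}$, because the label of an unseen point is an independent fair bit. The distinguishing advantage is thus at least $\gamma-O(Q2^{-\lambda})$.

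Since $n=\mathrm{poly}(\lambda)$, polynomial $Q$ and $1/\gamma$ contradict Assumption 1. Moreover $\tau\le2^{-n^{c'}}$ for small enough $c'>0$, so the simulated value answers meet the stated tolerance. Finally, $Q,1/\gamma\le2^{n^{c''}}$ contradicts the subexponential form when $c''>0$ is small enough.

**Third statement.** Let $g$ be a CNF with $\ell\ge2$ clauses, padded with tautologies if necessary. Let $G$ evaluate clause $r$ on $y^r$ and take the conjunction. We compute $f_B$ clause by clause.

For clause $r$, first check that the blocks $B_{i,r}$ of variables absent from the clause are constant. This needs two states and the rejecting sink. For a tautological clause, treat all of its blocks this way and move on.

Otherwise, read the remaining blocks while recording whether the clause is satisfied. Inside a block there are three live states:

- satisfied, with block value 0;
- satisfied, with block value 1;
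- not yet satisfied.

In the last state the block value need not be stored, since it must be the value that falsifies the current literal. A mismatch leads to the sink, as does finishing the clause unsatisfied. The width is 4.

Now let $y$ follow any distribution, and simulate a polynomial-time PAC learner for width 4. Its query bound $Q$ is polynomial in $\lambda\ell b/(\varepsilon\delta)$. Hence some $b=O(\log(\lambda\ell/(\varepsilon\delta)))$ satisfies $Q2^{1-b}\le\delta$. By Lemma 2, with probability at least $1-2\delta$ its hypothesis $h$ gives a predictor $h\circ E$ with error at most $\varepsilon$ for $g$. Negating the labels gives the statement for DNF. ∎

## B Analysis of LDE

Ranks of polynomial matrices are taken over $\mathbb K=\mathbb F(x_1,\dots,x_n)$. For $M=M_{L,R}$, let $M^\circ$ be the matrix obtained by deleting row $L$ and column $R$.

### B.1 Singularity Determines the Corner

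**Lemma 3.** If $M$ is singular, then $\operatorname{rank}M^\circ=\operatorname{rank}M$.

*Proof.* Let $\rho_U$ be row $U$. Order the subsets of $L$ by the number $\sum_{i\in U}2^i$. Since $M$ is singular, some row depends on earlier ones:

$$\rho_U=\sum_{U'<U}c_{U'}\rho_{U'},\qquad c_{U'}\in\mathbb K.$$

Let $i\in L\setminus U$. By multilinearity, $\partial_i\rho_{U'}$ equals $\rho_{U'\cup\{i\}}$ if $i\notin U'$, and is zero otherwise. Differentiating gives

$$\rho_{U\cup\{i\}}=\sum_{U'<U}(\partial_ic_{U'})\rho_{U'}+\sum_{U'<U,\ i\notin U'}c_{U'}\rho_{U'\cup\{i\}}.$$

Every index on the right precedes $U\cup\{i\}$. Repeating this step shows that row $L$ lies in the span of the other rows. Symmetrically, column $R$ lies in the span of the other columns. The latter relation survives the deletion of row $L$, so neither deletion changes the rank. ∎

### B.2 Proof of Theorem 2

**The good event.** For each pair of disjoint $k$-sets $(L,R)$, select one nonzero polynomial. If $M_{L,R}$ is nonsingular, select its determinant. Otherwise, select a nonzero minor of $M^\circ_{L,R}$ of order $\operatorname{rank}M_{L,R}$, which exists by Lemma 3. A minor of order zero is 1.

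There are at most $n^{2k}$ selected polynomials, each of degree at most $n2^k$. By the Schwartz–Zippel lemma, none vanishes at $a$ with probability at least $1-\delta$. We condition on this event.

**The recorded rules are identities.** Fix $T$ of size $2k$. Since $f$ is $k$-deficient, line 3 finds a halving. On the good event, its matrix $M$ is singular over $\mathbb K$, and the recorded submatrix has order $r=\operatorname{rank}M$. The minor of order $r+1$ on rows $I\cup\{L\}$ and columns $J\cup\{R\}$ is therefore the zero polynomial.

Let $p$ be any point with coordinates in $\mathbb F[t]/(t^{n+1})$ and constant term $a$. The matrix $M(p)[I,J]$ is invertible over this ring, because its constant term is invertible. Applying the Schur complement formula to the vanishing minor gives

$$\partial_Tf(p)=M(p)[L,J]\;M(p)[I,J]^{-1}\;M(p)[I,R].\tag{2}$$

When $r=0$, this reads $\partial_Tf=0$.

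**The table stays correct.** Put $p^j=a+t\sum_{i\le j}(x_i-a_i)e_i$. We claim that after iteration $j$,

$$Y_S=\partial_Sf(p^j)\qquad\text{for all }|S|\le2k.$$

*Base case.* Line 4 gives the claim for $j=0$.

*Induction step.* Let $|S|<2k$. If $j\in S$, then $\partial_Sf$ does not depend on variable $j$, so $Y_S$ needs no update. If $j\notin S$, then $\partial_Sf$ is affine in variable $j$ with slope $\partial_{S\cup\{j\}}f$, so line 5(a) is exact. The right side of (2) involves only derivatives of order less than $2k$. Hence line 5(b) restores the claim for sets of size $2k$.

At the end, $Y_\emptyset=f(a+t(x-a))$ modulo $t^{n+1}$. This polynomial has degree at most $n$ in $t$, so nothing has been truncated. The sum of its coefficients is its value at $t=1$, which is $f(x)$. The argument also applies when $x$ is a vector of indeterminates.

**Complexity.** There are at most $(n+1)^{2k}$ table entries and $4^k$ halvings per set, and all matrices have order at most $2^k$. If $C(t)$ is a matrix inverted in line 5(b), then

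$$C(t)^{-1}=\sum_{i=0}^n\big(\mathrm{Id}-C(0)^{-1}C(t)\big)^iC(0)^{-1}\pmod{t^{n+1}}.$$

The matrix $C(0)^{-1}$ is a constant computed during learning. The hypothesis is therefore a division-free circuit of size $n^{O(k)}$, constructed with $n^{O(k)}$ operations.

For a Boolean target, the coefficients of $f$ are integers of magnitude at most $2^n$. Every stored $Y_S$ is a true derivative at $p^j$. On a Boolean input, its coefficients thus have $\mathrm{poly}(n,\log|\Gamma|)$ bits in lowest terms. Each iteration computes the next table from these numbers using $O(n)$ matrix products per set. This gives the stated bit complexity. ∎

## C Proof of Corollary 3

Fix a set $T$ of $2k$ variables. In each case we exhibit a singular halving, and Theorem 2 then applies.

**Ordered programs.** Let $L$ contain the first $k$ elements of $T$ in the hidden order. Cutting the program after them writes $f=\sum_{i=1}^wu_iv_i$, where $u_i$ depends only on variables before the cut and $v_i$ only on variables after it. Then $M_{L,R}[U,V]=\sum_i\partial_Uu_i\,\partial_Vv_i$ has rank at most $w<2^k$.

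**Tree networks.** Cut $h$ edges of the tree, leaving components with variable sets $C_0,\dots,C_h$. Summing over the cut indices writes $f$ as a sum of $w^h$ products, with one factor per component. The derivative matrix of each product is a Kronecker product of matrices of sizes $2^{|C_j\cap L|}\times2^{|C_j\cap R|}$. With $d_j=|C_j\cap L|-|C_j\cap R|$, this gives

$$\operatorname{rank}M_{L,R}\le2^k\,w^h\,2^{-\frac12\sum_{j=0}^h|d_j|}.\tag{3}$$

If $b\ge2$ and $|T|\ge2bh$, we can arrange that $b\le|C_j\cap T|\le2b-2$ for all $j\ge1$. To see this, root the tree by subdividing an edge. Repeatedly cut above a lowest node whose remaining subtree contains at least $b$ elements of $T$. Such a node has at most two children, each containing at most $b-1$ elements. At least $2b$ elements remain before each cut, so the node is never the root.

For a single network, take $b=\lfloor\log w\rfloor+2$, $h=1$ and $k=2b$. Choose $L\supseteq C_1\cap T$. Then $|d_0|=|d_1|\ge b$, and (3) is at most $2^kw2^{-b}<2^k$.

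**Sums of $m$ networks.** We use the random-partition argument of Raz [2006], which Ramya and Rao [2018] applied to sums of ordered programs. Set

$$q=\lceil\log 2w\rceil,\qquad b=1024q^2,\qquad h=\lceil\log(4bm^2)\rceil,\qquad k=bh.$$

Cut each network as above. Assign the elements of $T$ to $L$ or $R$ independently and uniformly. For one network, define $\rho=w^h2^{-\frac12\sum_{j\ge1}|d_j|}$.

The variables $d_1,\dots,d_h$ are independent, and each is a sum of at least $b$ random signs. Each therefore has a fixed parity and takes any given value with probability at most $b^{-1/2}$. Using $1-2^{-1/q}\ge1/(2q)$, we get

$$\mathbb E\,2^{-|d_j|/(2q)}\le\frac2{\sqrt b}\sum_{i\ge0}2^{-i/q}\le\frac{4q}{\sqrt b}=\frac18.$$

Since $w^{1/q}\le2$, it follows that $\mathbb E\rho^{1/q}\le4^{-h}$. Markov's inequality gives $\Pr[\rho\ge1/m]\le m4^{-h}$. The probability that some network has $\rho\ge1/m$ is therefore at most

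$$m^24^{-h}\le\frac1{4b2^h}<\frac1{2k+1}.$$

On the other hand, $|L|=k$ with probability at least $1/(2k+1)$. So some halving has $\rho<1/m$ for every network. By (3) and subadditivity of rank, the matrix of the sum is singular.

**Multilinear formulas.** Let $z$ be a vector of new variables supported on $T$, and view $f_T(z)=f(x+z)$ as a polynomial over $\mathbb K$. The coefficient of $\prod_{i\in S}z_i$ is $\partial_Sf(x)$. Thus $M_{L,R}$ is the coefficient matrix of $f_T$ in the sense of Fact 2.

Substituting at the leaves gives a multilinear formula for $f_T$ over $\mathbb K$, of size $O(s)$ and the same product-depth. If no halving were singular, Fact 2 would give $s\ge k^{\Omega(\log k)}$, or $s\ge2^{k^{\Omega(1)}}$ at constant product-depth. The stated choices of $k$, with large enough constants, contradict these bounds. ∎

## D Proof of Theorem 4

The next lemma is a standard short-witness argument. Braverman et al. [2010] prove a related statement for regular programs. We number the variables in the hidden order, for the analysis only.

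**Lemma 4.** Let $h(X)=\beta^\top M_{n,x_n}\cdots M_{1,x_1}\alpha$, where the matrices are $d\times d$ and every $M_{i,0}$ is invertible. If $h(X)\ne0$, then $h(Z)\ne0$ for some $Z\subseteq X$ with $|Z|\le d-1$.

*Proof.* Put $C_0=\mathrm{Id}$, $C_i=M_{i,0}C_{i-1}$ and $A_i=C_i^{-1}M_{i,1}C_{i-1}$. For $Z=\{z_1<\dots<z_m\}$, telescoping gives

$$h(Z)=\beta^\top C_nA_{z_m}\cdots A_{z_1}\alpha.\tag{4}$$

Take a minimal $Z\subseteq X$ with $h(Z)\ne0$. For $0\le j\le m$, define

$$u_j=A_{z_j}\cdots A_{z_1}\alpha,\qquad\phi_j=\beta^\top C_nA_{z_m}\cdots A_{z_{j+1}}.$$

Then $\phi_ju_j=h(Z)\ne0$. For $l>j$, the number $\phi_lu_j$ is the value of $h$ on a proper subset of $Z$, which is zero. The matrix $(\phi_lu_j)$ is thus triangular of rank $m+1$, so $m+1\le d$. ∎

**A shortening step always exists.** Write $f$ in the form (4). Each $A_i$ is a permutation matrix, and $\alpha$ is a standard basis vector. Suppose that $|X|\ge w$, and let $U$ consist of the first $w$ elements of $X$. Among the $w+1$ basis vectors reached by prefixes of $U$, two coincide. Deleting the elements between them gives $U'\subsetneq U$ that reaches the same vector as $U$. All elements of $X\setminus U$ come later, so (1) holds.

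**Every accepted step preserves the value.** Let $U,U'$ be any pair that passes (1), wherever its elements lie in the hidden order. For $Z$ disjoint from $U$, set $h(Z)=f(U\cup Z)-f(U'\cup Z)$. Run two copies of the program side by side, with the variables of $U$ hardwired in each. This represents $h$ by block-diagonal permutation matrices of order $2w$. By (1) and Lemma 4, $h(X\setminus U)=0$. Hence $f(X)=f((X\setminus U)\cup U')$.

There are at most $n$ steps, and each is found with $n^{O(w)}$ table lookups. ∎

## E Existing Results

**Fact 1 [Barrington, 1989].** A fan-in-two Boolean circuit of depth $d$ is computed by a sequence of $2^{O(d)}$ instructions acting on five states, with a fixed start state and accepting set. Each instruction reads one specified input bit and applies one of two permutations. A bit may be read many times.

**Fact 2 [Raz, 2006; Raz and Yehudayoff, 2009].** Let $g$ be a multilinear polynomial in $2k$ variables over any field. For a halving $(L,R)$, its coefficient matrix has, in entry $(U,V)$, the coefficient of $\prod_{i\in U\cup V}z_i$. Suppose that this matrix is nonsingular for every halving. Then every multilinear formula for $g$ has size $k^{\Omega(\log k)}$. For each constant $\Delta$, every multilinear formula for $g$ of product-depth $\Delta$ has size $2^{k^{\Omega(1)}}$, where the implied constant depends on $\Delta$.
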